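\documentclass[a4paper,10pt]{scrartcl}
\usepackage{typearea}
\typearea{12}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}

\title{A polynomial lower bound for randomized Newton methods in nonsmooth convex optimization}
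\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many Newton systems are needed to solve a nonsmooth convex problem.
We construct a random linear program with $m$ inequalities, given together with an exact point of its central path, on which no randomized method reduces the duality gap by twenty percent with $m^{\delta}$ Newton systems. Here $\delta>0$ is an absolute constant.
The systems are solved exactly, their weights are arbitrary positive definite matrices, and all other computation is free.
The same bound holds for $\ell^1$ regression, even up to a polynomial approximation factor, and for strongly convex quadratic programs with bound constraints.
In particular, no globalization of the Newton method for the Lagrange optimality system and no interior point method, randomized or not, succeeds with polylogarithmically many such systems in the worst case.
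\end{abstract}

\section{Introduction}
This paper is concerned with the cost of Newton type methods for the problem
\begin{equation}\label{min}
 \min_{x\in\R^n} f(x)+\phi(Ex),
\end{equation}
where $f$ is smooth and convex, $E\in\R^{m\times n}$, and $\phi$ is a convex function with an explicit proximity operator. Linear programs, $\ell^1$ regression and quadratic programs with bound constraints are the basic instances.

Jin and Takeuchi \cite{JT} characterized the solutions of \eqref{min} by the Lagrange optimality system of an augmented Lagrangian, and solved it by a linear Newton method. One step requires the solution of
\begin{equation}\label{newton}
 \begin{bmatrix} D_x^2f(x) & E\T\\ (I-G)E & -c^{-1}G\end{bmatrix}
 \begin{bmatrix} d\\ \mu\end{bmatrix}
 =\begin{bmatrix} r_1\\ r_2\end{bmatrix},
\end{equation}
where $c>0$, and $G$, a generalized Jacobian of the proximity operator, is symmetric with $0\le G\le I$. The method contains the primal-dual active set strategy \cite{HIK}. They proved local superlinear convergence, and left the globalization open. Dhingra, Khong and Jovanovi\'c \cite{DKJ} later obtained global convergence by means of a merit function. This raises the question of how many systems \eqref{newton} the best possible globalization needs.

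With other choices of $G$, the system \eqref{newton} is also the step of interior point methods and of iteratively reweighted least squares. For linear programs, $O(\sqrt m\log(1/\epsilon))$ steps reduce the duality gap by the factor $\epsilon$ \cite{Ren,NN}. Lee and Sidford \cite{LS} replaced $\sqrt m$ by $\sqrt n$, up to logarithms, using weights that are estimated from random right-hand sides. About $m^{1/3}$ systems suffice for $\ell^1$ regression at fixed accuracy \cite{CMMP}, and for bound constraints with an M-matrix \cite{Vladu}. Far fewer are observed in practice, and one may hope for a method, possibly a randomized one, that always needs only polylogarithmically many.

The classical lower bounds do not exclude this. Todd and Ye \cite{TY} showed that a class of primal-dual methods needs $\Omega(m^{1/3})$ iterations, and exponential bounds are known for path following on programs with very large coefficients \cite{ABGJ,AGV}. These results restrict the iterates of the method. Dunagan, Spielman and Teng \cite{DST} asked for a polynomial lower bound on well-conditioned programs. Lower bounds without restrictions on the iterates, in the sense of \cite{NY}, are available for matrix-vector products: see \cite{KS} for deterministic methods on matrix games, and \cite{SER,Shamir} for randomized methods on eigenvalue problems and linear systems. A Newton system is a much stronger operation than such a product.

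This work makes two contributions. First, we prove that every randomized method needs more than $m^{\delta}$ exactly solved Newton systems to reach a fixed accuracy on each of the three basic instances of \eqref{min}; see Theorem~\ref{thm:main} and Section~\ref{sec:ex}. The weights need not be diagonal, and their condition number is not restricted. We are not aware of an earlier bound that is polynomial in the dimension and holds for randomized methods with such solves. Second, we develop a way to measure what these solves reveal: conditioning on them multiplies the law of the data by a nonnegative polynomial of low degree, whose effect can be bounded independently of the weights. The exponent $\delta$ that we obtain is very small, and we do not claim to match the upper bounds.

The hard instance is a chain of $L$ vectors planted in a Gaussian subspace. Their sum is essentially the solution. Each vector gives away the next one through a nonlinear operation, but consecutive vectors are uncorrelated, so that a linear system advances along the chain by at most two links. Planted sparse vectors in random subspaces were studied in \cite{SWW,DH}, and the idea of making a planted solution look typical is known as quiet planting \cite{KZ}. Tracking the overlap of adaptive queries with a planted vector by truncated likelihood ratios is due to Simchowitz, El Alaoui and Recht \cite{SER}. In their setting the overlap may grow geometrically, which limits the bound to logarithmically many rounds. The main task here is to show that it does not grow.

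Section~\ref{sec:poly} provides estimates for polynomials of random vectors. In Section~\ref{sec:law} we define the model and the instance, and compute the law of the instance given the answers. Section~\ref{sec:lower} contains the lower bound and its application to three examples.

\subsection{Notations}
We write $(\cdot,\cdot)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\one$ for the vector of ones. For a subspace $U$, $P_U$ is the orthogonal projector, and $U^r$ is the space of matrices with $r$ columns in $U$. For $U'\subset U$ we put $U\ominus U'=U\cap U'^\perp$. By $\det(D|U)$ we mean $\det(B\T DB)$, where $B$ is an orthonormal basis of $U$. The standard Gaussian measure on any Euclidean space is denoted by $\varphi$. For a vector valued polynomial $F$ we put $|F|_2=(\int\|F\|^2d\varphi)^{1/2}$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, and $m$ is always sufficiently large.

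\section{Polynomials of random vectors}\label{sec:poly}
We first list the known facts on which the analysis rests.
\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[{\rm(a)}] If $F\ne0$ is a real polynomial of degree at most $d$, then $\varphi(|F|\le\eta|F|_2)\le Cd\,\eta^{1/d}$ for all $\eta>0$.
\item[{\rm(b)}] Let $K\ge1$, and let $z$ have independent centered entries, each standard Gaussian or bounded by $\sqrt K$. Let $F$ be a vector valued polynomial of degree at most two, whose nonconstant coefficients have Euclidean norm $b$. Then $\|F(z)-\EE F(z)\|\le CKub$ with probability at least $1-e^{-u}$, for $u\ge2$.
\item[{\rm(c)}] Let $B$ be a standard Gaussian $N\times r$ matrix, $r\le N$. Then $B(B\T B)^{-1/2}$ is a uniform frame independent of $M=B\T B$. The matrix $M$ has the Wishart law with $N$ degrees of freedom, with density proportional to $(\det M)^{(N-r-1)/2}e^{-\tr M/2}$. The least singular value of $B$ is at least $\sqrt N-\sqrt r-u$ with probability at least $1-e^{-u^2/2}$.
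\item[{\rm(d)}] Let $D$ be positive definite on a space of dimension $N$. Let $\mu_D$ be the law on subspaces $V$ of a given dimension which is invariant under the isometries of $(\cdot,D\cdot)$. Its density with respect to the uniform law $\mu_I$ is proportional to $\det(D|V)^{-N/2}$.
\end{enumerate}
\end{proposition}
Part (a) is the Carbery--Wright inequality \cite{CW}. Part (b) follows from the moment form of the Hanson--Wright and Hoeffding inequalities \cite{RV,Ver} for each component, combined by Minkowski's inequality. For (c) and (d) see \cite{Chikuse,DS}.

The next two lemmas limit the effect of a polynomial weight on a Gaussian measure.
\begin{lemma}\label{lem:sup}
Let $J\ge0$ be a polynomial of degree at most $d$ on $\R^N$, where $1\le d\le m$ and $N\le m^2$. Let $\mu$ be a Gaussian measure with mean of norm at most $m$ and covariance between $I/2$ and $I$, and let $\mu(\mathcal B)\ge1/2$. Then
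\[
 \|J\|_{L^2(\mu)}\le (Cd)^d\int_{\mathcal B}J\,d\mu,\qquad
 J(z)\le (m+\|z\|)^{Cd}\int_{\mathcal B}J\,d\mu\quad\forall z .
\]
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:basic}(a), $J\ge(Cd)^{-d}\|J\|_{L^2(\mu)}$ outside a set of measure $1/4$. This gives the first bound. For the second, expand $J$ in the orthonormal Hermite polynomials of $\mu$. At most $(N+1)^d$ of them occur, and each is bounded at $z$ by $(m+\|z\|)^{Cd}$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\zeta\in\R^N$ have law proportional to $\psi J\,d\varphi$, where $\psi\ge0$ and $J\ge0$ is a polynomial of degree at most $d$, $d\ge1$. Let $0<\theta\le1/d$. Call $z$ stable if $\|z\|\le2\sqrt N$ and $\psi\ge\psi(z)/2$ on the ball of radius $4\theta\sqrt N$ about $z$. Then for every vector valued polynomial $F$ of degree at most two and $0<\eta<1$,
\[
 \Pr\big(\zeta\text{ is stable},\ \|F(\zeta)\|<\eta|F|_2\big)\le Cd^2\theta^{-1}\eta^{1/8}+e^{-N/2}.
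\]
\end{lemma}
\begin{proof}
Let $\zeta'$ be an independent standard Gaussian vector, and put $z(u)=\zeta\cos u+\zeta'\sin u$. Except with probability $C\eta^{1/4}+e^{-N/2}$, we have $\|F(\zeta')\|^2\ge\eta|F|_2^2$ and $\|\zeta'\|\le2\sqrt N$. The event in question then implies
\begin{equation}\label{sublevel}
 \|F(z(0))\|^2<\eta\max_u\|F(z(u))\|^2 .
\end{equation}
Let $\rho$ be the normalized density $\psi J$. The function $J(z(u))$ is a nonnegative trigonometric polynomial of degree at most $d$. Markov's inequality for polynomials, in the variable $\tan(u/2)$, gives $J(z(0))\le Cd^2\theta^{-1}\int_{-\theta}^{\theta}J(z(u))\,du$. Hence, by stability,
\[
 \rho(z(0))\le Cd^2\theta^{-1}\int_0^{2\pi}\rho(z(u))\,du .
\]
We integrate this over the event with respect to $\varphi\otimes\varphi$. Both this measure and the last integral are invariant under shifts of $u$. We may therefore replace the indicator of \eqref{sublevel} by its average over all shifts. The average is at most $C\eta^{1/8}$ by the Remez inequality \cite{BE}, since $\|F(z(u))\|^2$ is a trigonometric polynomial of degree at most four. Since $\int\rho\,d\varphi=1$, the claim follows.
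\end{proof}

\section{Newton systems on a planted subspace}\label{sec:law}
For linear $f$, the system \eqref{newton} is a weighted least squares problem on the range of $E$. This leads to the following model; the precise reductions are given in Section~\ref{sec:ex}.
\begin{definition}
Let $V\subset\R^m$ be a subspace. A \textit{query} is a pair $(D,v)$ with $D$ symmetric positive definite and $v\in\R^m$. Its \textit{answer} is the unique pair $(y,\lambda)$ with
\begin{equation}\label{query}
 Dy+\lambda=v,\qquad y\in V,\quad\lambda\in V^\perp .
\end{equation}
We call $\lambda$ the \textit{residual}. A \textit{randomized method} chooses each query, and finally an output vector, as a measurable function of the earlier answers and of a random seed independent of $V$.
\end{definition}

Suppose it is known that $Y\subset V\subset\Lambda^\perp$, and put $H=(Y+\Lambda)^\perp$ and $V^\circ=V\cap H$. The vector $y$ minimizes $\frac12(y,Dy)-(v,y)$ over $V=Y\oplus V^\circ$. Minimizing first over the component in $Y$ turns $(D,v)$ into a known query $(D^\circ,v^\circ)$ to $V^\circ\subset H$, where $D^\circ$ is a Schur complement. We call it the \textit{reduced query}. Its answer $(y^\circ,\lambda^\circ)=(P_Hy,P_H\lambda)$ determines $(y,\lambda)$, and
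\begin{equation}\label{schur}
 \det(D|V)=\det(D|Y)\det(D^\circ|V^\circ).
\end{equation}

\begin{proposition}\label{prop:post}
Let $V$ be uniform among the subspaces of dimension $n$ that contain a fixed subspace $Y_0$. Let a deterministic method make fewer than $\min(n-\dim Y_0,\,m-n)$ queries. Let $Y$ be spanned by $Y_0$ and the vectors $y$, let $\Lambda$ be spanned by the residuals, and put $t=\dim\Lambda$. Then almost surely $\dim Y=\dim Y_0+t$. Given the answers, $V^\circ$ has density proportional to $\prod_{i=1}^t\det(D_i|V^\circ)$ with respect to the uniform law, where the $D_i$ are positive definite on $H$ and determined by the answers.
\end{proposition}
\begin{proof}
A reduced query with $v^\circ=0$ reveals nothing and changes neither $Y$ nor $\Lambda$. By induction and \eqref{schur}, it suffices to consider one query $(D,v)$ with $v\ne0$ in a space of dimension $N$, where $V$ has some density $\rho$. Almost surely $y\neq0$ and $\lambda\ne0$.

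The vector $y$ is the $D$-orthogonal projection of $D^{-1}v$ onto $V$. If $V$ had the law $\mu_D$, then by invariance the conditional law of $V^\circ\subset\{y,\lambda\}^\perp$ would be $\mu_{D^\circ}$. By Proposition~\ref{prop:basic}(d), its density is proportional to $\det(D^\circ|V^\circ)^{-(N-2)/2}$. The actual law of $V$ has density proportional to $\rho(V)\det(D|V)^{N/2}$ with respect to $\mu_D$. By \eqref{schur}, the conditional density is thus proportional to $\rho(V)\det(D^\circ|V^\circ)$.
\end{proof}

We now define the instance. Let $\delta_0>0$ be a small absolute constant, and put
\[
 L=2\lfloor m^{\delta_0}\rfloor,\quad k=\tfrac L2-1,\quad n=\lfloor 10^{-4}m\rfloor,\quad \nu=\tfrac nm,\quad
 K=L^6,\quad\sigma=L^{-3},\quad\beta=\tfrac12\sqrt{1-\sigma^2},
\]
and also $S=L^2\log m$ and $A=m^{1/100}$. None of the exponents of $L$ below depends on $\delta_0$. We may thus fix $\delta_0$ so that every power $L^C$ that occurs is $o(A)$.

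For $1\le a\le L$ let $\xi_a,g_a,\gamma_a\in\R^m$ be independent vectors with independent entries. The vectors $g_a$ and $\gamma_a$ are standard Gaussian. An entry of $\xi_a$ equals $\sqrt{K-1}$ with probability $1/K$ and $-1/\sqrt{K-1}$ otherwise, so it has mean zero and variance one. Put
\[
 w_a=\xi_a-g_a,\quad p_a=\xi_a+g_a\quad(1\le a<L),\qquad p_0=-\one/L,\qquad w_L=\sqrt2\,\xi_L,
\]
and
\begin{equation}\label{chain}
 X_a=h_a+\sigma\gamma_a,\qquad h_a=\beta(w_a+p_{a-1}),\qquad 1\le a\le L .
\end{equation}
The vectors $w_a$ and $p_a$ are dependent but uncorrelated. Hence the $X_a$ are uncorrelated, and their entries have mean zero and variance one for $a\ge2$. Let $X_{L+1},\dots,X_n$ be further independent standard Gaussian vectors, and let
\[
 V=\spn(X_1,\dots,X_n).
\]
We denote this law by $\PP$. For $1\le j<L$, the law $\QQ_j$ is obtained by replacing $X_{j+1},\dots,X_L$ with standard Gaussian vectors independent of everything else.

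\begin{proposition}\label{prop:inst}
\begin{enumerate}
\item[{\rm(a)}] With $\PP$-probability $1-o(1)$ there is $u^*\in\one+V$ with $u^*\ge0$ and $\|u^*\|_1\le10m/L$.
\item[{\rm(b)}] With $\QQ_j$-probability at least $1-e^{-\sqrt m}$ we have $\|\one+y\|_1\ge0.9\,m$ for all $y\in V$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Chernoff's bound, $\|\xi_a\|_1\le3m/L^3$ for all $a$, except with probability $Le^{-m/(CK)}$. Summing \eqref{chain} gives
\[
 \frac L\beta\sum_{a=1}^LX_a=-\one+z,\qquad z=2L\sum_{a<L}\xi_a+\sqrt2L\xi_L+\frac{L\sigma}{\beta}\sum_{a=1}^L\gamma_a .
\]
With probability $1-o(1)$ all entries of the last term are $o(1/L)$. Then $z\ge-(3/L)\one$ and $\|z\|_1\le7m/L$, and $u^*=\one+(z-\one)/(1+3/L)$ proves (a).

For (b), let $y=\sum_{a\le n}c_aX_a$. Write $y=\Gamma b+y'$, where the standard Gaussian matrix $\Gamma$ has the $n+j$ columns $g_a,\gamma_a$ $(a\le j)$ and $X_a$ $(a>j)$, and $y'$ is a combination of $p_0,\xi_1,\dots,\xi_j$. The entries of $b$ include $\beta(c_{a+1}-c_a)$ for $a<j$, and $-\beta c_j$. Hence $|c_a|\le C\sqrt L\|b\|$ for $a\le j$, and $\|y'\|_1\le Cm\|b\|/\sqrt L$. By symmetrization and contraction \cite{Ver}, the expectation of
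\[
 \sup_{\|b\|=1}\big|\,\|\Gamma b\|_1-m\sqrt{2/\pi}\,\big|
\]
is at most $4\sqrt{m(n+j)}\le0.05\,m$. By Gaussian concentration, except with probability $e^{-m/C}$, we have $\|\Gamma b\|_1\ge0.7\,m\|b\|$ for all $b$, and also $\|\Gamma\T\one\|\le0.02\,m$. Then $|(\one,y)|\le\|y\|_1/20$ on $V$. Consequently $\|\one+y\|_1\ge m-(m+\|\one+y\|_1)/20$, which gives (b).
\end{proof}

Next we compute what a method knows about the chain. Fix a deterministic method, a \textit{level} $1\le j<L$ and a \textit{time} $0\le s\le k$, and write $\QQ=\QQ_j$. Let $\cF$ be generated by $(\xi_a,g_a,\gamma_a)_{a\le j}$ and the first $s$ answers. Put $Y_0=\spn(X_1,\dots,X_j)$, and define $Y,\Lambda,t,H,V^\circ$ as above. We use the notation
\begin{gather*}
 r=L-j,\qquad X=[X_{j+1},\dots,X_L],\qquad \omega=(\xi_a,g_a)_{a>j},\\
 \tilde Y=Y\ominus Y_0,\qquad W=\tilde Y\oplus\Lambda,\qquad \alpha=P_{\tilde Y}X=P_WX,\qquad X^\circ=P_HX .
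\end{gather*}
The matrices $h$ and $\gamma$ are formed like $X$, and all columns are indexed by $a=j+1,\dots,L$. Note that $d\PP=\ell\,d\QQ$, where $\ell$ is the density of the Gaussian law $N(h,\sigma^2I)$ with respect to $\varphi$, evaluated at $X$.

\begin{proposition}\label{prop:dens}
There is a random matrix $Z\in H^{n-L-t}$, drawn by a rule that depends only on $(\cF,X,V)$, with $V^\circ=\ran[X^\circ,Z]$ and the following property. Under $\QQ$, given $\cF$, the pair $(X,Z)$ is independent of $\omega$, and its law on $(\Lambda^\perp)^r\times H^{n-L-t}$ is proportional to $\psi J\,d\varphi$, where
\[
 \psi=\frac{\det\big(I+({X^\circ}\T X^\circ)^{-1}\alpha\T\alpha\big)^{(m-n)/2}}{\det({X^\circ}\T X^\circ)^{t/2}},\qquad
 J=\prod_{i=1}^t\det\big([X^\circ,Z]\T D_i[X^\circ,Z]\big).
\]
\end{proposition}
\begin{proof}
Under $\QQ$ the subspace $V$ is as in Proposition~\ref{prop:post}, and $P_{Y_0}X$ is an independent standard Gaussian matrix. Given $V$, the matrix $\tilde X=\alpha+X^\circ$ is uniformly oriented in $V\ominus Y_0$, and its Gram matrix is Wishart with $m-j$ degrees of freedom. By Proposition~\ref{prop:basic}(c), its law on $(V\ominus Y_0)^r$ is proportional to $\det(\tilde X\T\tilde X)^{(m-n)/2}d\varphi$.

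Suppose first that $V^\circ$ is uniform in $H$. Then $X^\circ$ is uniformly oriented in $H$, and $V^\circ$ may be generated by $X^\circ$ and an independent standard Gaussian $Z$. Since $\dim H-\dim V^\circ=m-n-t$, passing from $\varphi$ on $(V^\circ)^r$ to $\varphi$ on $H^r$ produces the factor $\det({X^\circ}\T X^\circ)^{-(m-n-t)/2}$.

By Proposition~\ref{prop:post}, the true law carries the further factor
\[
 J\,\det({X^\circ}\T X^\circ)^{-t}\det({Z^\perp}\T Z^\perp)^{-t},
\]
where $Z^\perp$ is the part of $Z$ orthogonal to the range of $X^\circ$. This factor depends only on $V^\circ$, so the Gram matrix of $Z^\perp$ is still independent of $(X,V^\circ)$. We may therefore drop the last determinant without changing the law of $(X,V^\circ)$. What remains is $\psi J\,d\varphi$, and we draw $Z$ from its conditional law given $(X,V^\circ)$ under this measure.
\end{proof}

The polynomial $J$ has degree at most $L$ in each column, whatever the weights were. Put $\bar J(Z)=\int J\,d\varphi(X^\circ)$. Given $\cF$, we denote by $\EE^\circ$ the expectation under the following \textit{free law}. The variables $\omega,\gamma',Z$ are independent, $\omega$ has its original law, $\gamma'$ is standard Gaussian in $(\Lambda^\perp)^r$, and $Z$ has law proportional to $\bar J\,d\varphi$. We set $\gamma=\gamma'-P_\Lambda h/\sigma$ and $X=h+\sigma\gamma\in(\Lambda^\perp)^r$.

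We call $X$ \textit{regular} if $\|\alpha\|\le2A$ and $\|{X^\circ}\T X^\circ-mI\|\le m^{3/4}$. Let $\tau_{j+1}=(1+\sigma^2)/2$, let $\tau_a=1$ for $a>j+1$, and let $\Sigma={\rm diag}(\tau_a)$. These are the variances of the entries of $X$ under $\PP$ when $p_j$ is given. For $x\in\R^{m\times r}$ and $\alpha'\in\tilde Y^r$ put
\[
 \Phi(\alpha',x)=\sum_{a>j}\frac{\|\alpha'_a-P_Wx_a\|^2}{2\tau_a}-\frac{1-\nu}2\|\alpha'\|^2 .
\]
We call $x$ \textit{admissible} if $\|x\|\le m$ and $\|x\T P_Hx-m(I-\Sigma)\|\le m^{3/4}/2$.

\begin{corollary}\label{cor:lr}
There is an $\cF$-measurable number $0<\kappa\le e^{CS}$ with the following properties.
\begin{enumerate}
\item[{\rm(a)}] If $\chi\ge0$ is a function of $(\cF,\omega,X,Z)$ that vanishes unless $X$ is regular, then
\[
 \EE_\PP\,\chi\le e^{CS}\,\EE_\QQ\Big[\kappa\,\EE^\circ\Big(\chi\exp\Big\{\tfrac{1-\nu}2\|\alpha\|^2-\tfrac12\|P_\Lambda\gamma\|^2\Big\}\Big)\Big].
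\]
\item[{\rm(b)}] If $x$ is a function of $p_j$ alone, then
\[
 \EE_\QQ\Big[\kappa\,1_{\{x\text{ admissible}\}}\sup_{\|\alpha'\|\le2A}e^{-\Phi(\alpha',x)}\Big]\le e^{CS}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Put $\kappa=\int J\,d\varphi\big/\int\psi J\,d\varphi$. Under $\QQ$, given $\cF$, the pair $(X,Z)$ has density $\kappa\psi J/\bar J$ with respect to the product of $\varphi$ and the free law of $Z$. For regular $X$, expanding the determinant gives
\[
 \log\psi=\tfrac{1-\nu}2\|\alpha\|^2\big(1+O(m^{-1/4})\big)+O(S)=\tfrac{1-\nu}2\|\alpha\|^2+O(S),
\]
and $J\le e^{CS}\bar J$ by Lemma~\ref{lem:sup}. On $(\Lambda^\perp)^r$, the measure $\ell\,d\varphi$ is the free law of $X$ given $\omega$, multiplied by $\sigma^{-tr}e^{-\|P_\Lambda\gamma\|^2/2}$. This proves (a).

Let $\ell_x$ be the density with respect to $\varphi$ of a matrix with independent columns $N(x_a,\tau_aI)$. Then $\EE_\QQ\ell_x(X)=1$. The function $\ell_x$ factorizes over the components in $Y_0$, $W$ and $H$. If $x$ is admissible, the component in $H$ of this Gaussian matrix satisfies $\|{X^\circ}\T X^\circ-mI\|\le m^{3/4}$ with probability at least $1/2$. By Lemma~\ref{lem:sup}, the integral of $J$ over this set is at least $e^{-CS}\bar J$. Therefore
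\[
 \EE_\QQ[\ell_x\mid\cF]\ge e^{-CS}\kappa\int_{\|\alpha'\|\le2A}e^{-\Phi(\alpha',x)}d\alpha' .
\]
The ball has dimension at most $L^2$, and $\Phi(\cdot,x)$ is $Cm$-Lipschitz on it. So the integral is at least $e^{-CS}$ times the supremum of the integrand, and (b) follows. The same computation with $x=0$ and $\Sigma=I$, that is, with $\ell_x=1$, gives $\kappa\le e^{CS}$.
\end{proof}

\section{Lower bound for randomized Newton methods}\label{sec:lower}
In this section we show that the overlap $\|P_YX\|$ with the unexplored part of the chain stays small. We then deduce the lower bound and apply it to three examples.

\subsection{Control of the overlap}
Let $\cT$ be the event that all inner products among the vectors $X_a,\gamma_a$ $(a\le L)$ and $p_a$ $(1\le a<L)$, including the squared norms, differ from their $\PP$-means by at most $L^7\sqrt m$. By Proposition~\ref{prop:basic}(b), $\PP(\cT)=1-o(1)$. On $\cT$ the Gram matrix of $X_1,\dots,X_j$ is at least $mI/4$. Since $X$ and $p_j$ are centered and uncorrelated with these vectors, we have at every level
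\begin{equation}\label{gram}
 \|P_{Y_0}X\|+\|P_{Y_0}p_j\|\le CL^8\qquad\text{on }\cT .
\end{equation}
Moreover, $X$ is regular on $\cT\cap\{\|P_YX\|\le A\}$.

The first lemma says that one query, however ill-conditioned, increases the overlap by at most a power of $L$, provided that one link is given away.

\begin{lemma}\label{lem:step}
Let $j\le L-2$ and $s<k$, and put $\Omega=\cT\cap\{\|P_YX\|\le L^9\}$. Let $Y'$ be the space $Y$ at level $j+1$ and time $s+1$. There is an absolute constant $C_1$ such that
\[
 \PP\big(\Omega\cap\{\|P_{Y'}[X_{j+2},\dots,X_L]\|>L^{C_1}\}\big)\le CL^{-3}.
\]
\end{lemma}
\begin{proof}
We write $b\preceq b'$ if $\PP(\Omega\cap\{b>L^Cb'\})\le CL^{-4}$ for some absolute $C$. Under $\PP$, given $\cF$ and $\omega$, the law of $(X,Z)$ is proportional to $\ell\psi J\,d\varphi$. This yields three principles.
\begin{enumerate}
\item[(i)] Suppose an event has free probability at most $e^{-L^{20}}$ for every value of $\cF$. By Corollary~\ref{cor:lr}(a), its intersection with $\Omega$ has $\PP$-probability at most $e^{-L}$. Thus Proposition~\ref{prop:basic}(b), applied under the free law with $u=L^{20}$, gives bounds in the sense of $\preceq$.
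\item[(ii)] Given all other variables, $P_H\gamma_a$ has law proportional to $\psi J\,d\varphi$. If $\|\alpha\|\le L^9$ and $mI/2\le{X^\circ}\T X^\circ\le2mI$, the gradient of $\log\psi$ in $X^\circ_a$ has norm at most $CL^{18}/\sqrt m$. Hence $P_H\gamma_a$ is stable on $\Omega$, with $\theta=L^{-20}$. By Lemma~\ref{lem:small}, $|F|_2\preceq\|F(P_H\gamma_a)\|$ for each polynomial $F$ of degree at most two whose coefficients depend on the other variables.
\item[(iii)] Given all other variables, the first column $Z_1$ has law proportional to $J\,d\varphi$. By Lemma~\ref{lem:sup} and the Cauchy--Schwarz inequality, a set of Gaussian measure $\eta$ has probability at most $(CL)^L\sqrt\eta$. With Proposition~\ref{prop:basic}(b) and Lemma~\ref{lem:small}, we get $\|F(Z_1)\|\preceq|F|_2\preceq\|F(Z_1)\|$ for $F$ as in (ii).
\end{enumerate}
Let $(D^\circ,v^\circ)$ be the next reduced query. For a subspace $U\subset H$ with basis $B$, let $\lambda_U$ be the residual of this query to $U$, and put $M_U=D^\circ-D^\circ B(B\T D^\circ B)^{-1}B\T D^\circ\ge0$. For $z\in H\setminus U$, block elimination gives
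\begin{equation}\label{update}
 (z,M_Uz)\,\lambda_{U+\R z}=R_U(z):=(z,M_Uz)\lambda_U-(z,\lambda_U)M_Uz .
\end{equation}
Fix $a\ge j+2$.

\textit{Step 1. Let $U$ be spanned by all columns of $X^\circ$ except $X_a^\circ$, and by a fixed set of columns of $Z$. Then}
\begin{equation}\label{uncorr}
 |(h_a,\lambda_U)|+|(X_a,\lambda_U)|\preceq\|\lambda_U\| .
\end{equation}
Under the free law $\lambda_U$ is independent of $P_H\gamma_a$, so $|(\gamma_a,\lambda_U)|\preceq\|\lambda_U\|$ by (i). Next consider $p=p_{a-1}$, and put $w=w_{a-1}$. Let $U'$ be obtained by also omitting the column $X^\circ_{a-1}$. Let $N$ be the map $M_{U'}P_H$ followed by the projection onto the orthogonal complement of $\lambda_{U'}$. By \eqref{update}, $\lambda_U$ lies in the span of the orthogonal vectors $\lambda_{U'}$ and $NX_{a-1}$.

Write $NX_{a-1}=z_0+\beta Nw$. Under the free law, $\lambda_{U'}$, $N$ and $z_0$ are independent of $(w,p)$. Also $\EE^\circ[(p,Nw)\mid N]=0$, because $w$ and $p$ are uncorrelated. Thus (i) gives
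\[
 |(p,\lambda_{U'})|\preceq\|\lambda_{U'}\|,\qquad|(p,z_0)|\preceq\|z_0\|,\qquad|(p,Nw)|+\|Nw\|\preceq\|N\| .
\]
By (ii), applied to $\gamma_{a-1}$, we have $\sigma\|N\|\preceq\|NX_{a-1}\|$. Hence $\|z_0\|\preceq\|NX_{a-1}\|$, and so $|(p,NX_{a-1})|\preceq\|NX_{a-1}\|$. It follows that $|(p_{a-1},\lambda_U)|\preceq\|\lambda_U\|$.

For $a<L$ the same argument applies to $w_a$, with the column $X_{a+1}^\circ$ omitted and the roles of $w$ and $p$ exchanged. For $a=L$, $w_a$ is independent of $\lambda_U$ under the free law. This proves \eqref{uncorr}.

\textit{Step 2. Write $y^\circ=X^\circ c+Zc'$. Then $|c_a|\preceq|c'_1|$.} Let $U$ be spanned by all columns of $[X^\circ,Z]$ except $X^\circ_a$ and $Z_1$, and put $R=R_U$. By Cramer's rule, $c_a$ and $c'_1$ are equal to $(X_a^\circ,R(Z_1))$ and $(Z_1,R(X^\circ_a))$, divided by the same positive number. It suffices to show that
\[
 |(X^\circ_a,R(Z_1))|\preceq\|R(Z_1)\|\preceq|R|_2\preceq\|R(X_a^\circ)\|\preceq|(Z_1,R(X^\circ_a))| .
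\]
The first relation is \eqref{uncorr} for $U+\R Z_1$. The second and the fourth follow from (iii).

For the third we may assume $\lambda_U\ne0$, and rescale $R$ so that $\lambda=\lambda_U$ is a unit vector. Decompose $z=z_\lambda\lambda+z_\perp$ with $z_\perp\perp\lambda$. Let $b=(M_U\lambda)_\perp$, and let $M\ge0$ be the compression of $M_U$ to $\lambda^\perp$. Then
\[
 R(z)=\big[(z_\perp,Mz_\perp)+z_\lambda(b,z_\perp)\big]\lambda-z_\lambda^2\,b-z_\lambda Mz_\perp ,
\]
so $|R|_2\le C(\tr M+\|b\|)$. Put $x=P_Hh_a$ and $F(z)=R(x+\sigma z)$. The Hermite coefficients of $F$ are bounded by $|F|_2$. The coefficients of $z_\lambda^2-1$, of $z_\lambda$ and of $1$ give, respectively,
\[
 \sigma^2\|b\|\le|F|_2,\qquad\sigma|(b,x_\perp)|\le|F|_2,\qquad\sigma^2\tr M+x_\lambda(b,x_\perp)\le|F|_2 .
\]
Since $|x_\lambda|\preceq1$ by \eqref{uncorr}, we get $|R|_2\preceq|F|_2$. Finally $|F|_2\preceq\|R(X_a^\circ)\|$ by (ii).

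\textit{Step 3.} Given $(\cF,\omega,X)$, the law of $Z$ is invariant under multiplication from the right by orthogonal matrices. Hence $c'$ has a uniform direction, and $|c'_1|\preceq\|c'\|/\sqrt m$. Split $Z=Z^\parallel+Z^\perp$ along the range of $X^\circ$ and its complement. Given $X$, the weight $J$ is $\det({Z^\perp}\T Z^\perp)^t$ times a function of the range of $Z^\perp$, and $c'$ is a function of $Z^\perp$. So $Z^\parallel$ is standard Gaussian and independent of $c'$, which gives $\|Z^\parallel c'\|\preceq\|c'\|$. Also ${Z^\perp}\T Z^\perp$ is Wishart with $m-L$ degrees of freedom, which gives $\sqrt m\|c'\|\preceq\|Z^\perp c'\|$.

We apply Step 2 to every $a\ge j+2$. On $\Omega$, outside an event of probability $CL^{-3}$, we obtain
\[
 Y'=Y\oplus\R X^\circ_{j+1}\oplus\R(z+Z^\perp c'),\qquad z\in\ran X^\circ,\quad z\perp X_{j+1}^\circ,\quad\|z\|\le\frac{L^C}{\sqrt m}\|Z^\perp c'\| .
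\]
For $a\ge j+2$, the projection of $X_a$ onto the last summand has norm at most $L^C\|X_a^\circ\|/\sqrt m\le2L^C$. The projections onto the first two are at most $L^9$ and $CL^7$ by the definition of $\Omega$. This proves the lemma.
\end{proof}

Iterating Lemma~\ref{lem:step} alone would give only a bounded number of steps. The second lemma removes the loss: an overlap below $A$ is automatically below a fixed power of $L$, at the price of one more link.

\begin{lemma}\label{lem:reset}
At every level $j$ and time $s$,
\[
 \PP\Big(\cT\cap\{\|P_YX\|\le A\}\cap\Big\{\sum_{a\ge j+2}\|\alpha_a\|^2>L^9\Big\}\Big)\le e^{-S}.
\]
\end{lemma}
\begin{proof}
\textit{Step 1. Exponential moments.} Let $\mathcal I$ be the set of indices $i$ with $(P_W)_{ii}>m^{-1/10}$. Since $\dim W\le L$, we have $|\mathcal I|\le Lm^{1/10}$. Split $\xi_a=\xi_a'+\xi''_a$ into its parts on $\mathcal I$ and off $\mathcal I$, and put
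\[
 N_1=\frac1{4K}\sum_{a>j}\|P_W\xi_a'\|^2,\qquad
 N_2=\frac12\sum_{a>j}\big(\|P_W\xi''_a\|^2+\|P_Wg_a\|^2+\|P_W\gamma_a\|^2\big).
\]
We claim that
\begin{equation}\label{moment}
 \EE^\circ\exp\big\{N_1+\min(N_2,A^2)-\tfrac12\|P_\Lambda\gamma\|^2\big\}\le e^{CS}.
\end{equation}
By Hoeffding's lemma, $\EE^\circ e^{(u,\xi'_a)}\le e^{K\|u\|^2/2}$. Averaging over a Gaussian vector $u\in W$ gives $\EE^\circ\exp\{\|P_W\xi_a'\|^2/(4K)\}\le2^L$.

An entry $\xi$ of $\xi_a$ satisfies $\log\EE e^{x\xi}\le x^2/2+\sqrt K|x|^3$ for $|x|\le K^{-1/2}$. A unit vector $u\in W$ has entries of modulus at most $m^{-1/20}$ off $\mathcal I$. For $0\le\vartheta\le2A$ we therefore have
\[
 \log\EE^\circ e^{\vartheta(u,\xi''_a)}\le\vartheta^2/2+8\sqrt KA^3m^{-1/20}\le\vartheta^2/2+1 .
\]
Using a $1/m$-net of the unit sphere of $W$, we see that $\|P_W\xi_a''\|\ge\vartheta$ has probability at most $m^{CL}e^{-\vartheta^2/2}$. Hence $\EE^\circ\exp\min(\|P_W\xi''_a\|^2/2,A^2)\le m^{CL}$. The same bound holds for the Gaussian vectors $P_Wg_a$ and $P_{\tilde Y}\gamma_a$. Under the free law these $4r$ projections are independent, and \eqref{moment} follows.

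\textit{Step 2. A finite set of centers.} Let $q\in\R^{m\times r}$ have the first column $\beta p_j$ and all other columns zero. By \eqref{chain}, the vectors $(X_a-q_a)/\sqrt{\tau_a}$ are linear combinations of $(\xi_b,g_b,\gamma_b)_{b>j}$ with orthonormal coefficient vectors. Let $X'$ be the contribution of the $\xi'_b$ to $X$. Bessel's inequality and $P_WX=\alpha$ give
\begin{equation}\label{bessel}
 \|P_WX'\|^2\le4KN_1,\qquad N_2\ge\Phi(\alpha,q+X')+\tfrac{1-\nu}2\|\alpha\|^2 .
\end{equation}
Each column of $X'$ has $\ell^1$ norm at most $2\sqrt K|\mathcal I|$. By taking a basic solution of the $\ell^1$ minimization problem, we replace it by a vector with the same projection onto $W$, no larger $\ell^1$ norm, and at most $L$ nonzero entries. We round these entries to multiples of $m^{-3}$, and call the resulting matrix $e$.

Then $e$ belongs to the fixed set $\mathcal N$ of matrices of norm at most $m^{1/5}$, with entries in $m^{-3}\mathbb Z$ and at most $L$ nonzero entries per column. We have $|\mathcal N|\le e^{CS}$. On $\cT$, both inequalities in \eqref{bessel} hold with $e$ in place of $X'$, up to an additive error $1$. Define the $\cF$-measurable number
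\[
 B=\max\Big(0,\ \sup\big\{-\Phi(\alpha',q+e')\ :\ \|\alpha'\|\le2A,\ e'\in\mathcal N,\ q+e'\text{ admissible}\big\}\Big).
\]
Summing Corollary~\ref{cor:lr}(b) over $\mathcal N$ gives $\EE_\QQ[\kappa e^B]\le e^{CS}$.

\textit{Step 3. Conclusion.} Put
\[
 \Xi=N_1+\min(N_2,A^2)-\tfrac{1-\nu}2\|\alpha\|^2+B .
\]
By Corollary~\ref{cor:lr}(a) and \eqref{moment}, the $\PP$-integral of $e^\Xi$ over $\cT\cap\{\|P_YX\|\le A\}$ is at most $e^{CS}$. Hence $\Xi\le CS$ on this event, except with probability $e^{-S}$. Assume that this is the case.

Since $B\ge0$ and $\|\alpha\|\le A$, we get $N_1<A^2$ and $N_2<A^2$. Then \eqref{bessel} gives $\|P_Wq\|\le C\sqrt KA$. Together with \eqref{gram}, $\big|\|q\|^2-(1-\tau_{j+1})m\big|\le L^7\sqrt m$ and $\|e\|\le m^{1/5}$, this shows that $x=q+e$ is admissible. Now $\Xi\le CS$ and \eqref{bessel} imply
\begin{equation}\label{final}
 N_1+\Phi(\alpha,x)-\Phi(\alpha',x)\le CS\qquad\text{whenever }\|\alpha'\|\le2A .
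\end{equation}
The choice $\alpha'=\alpha$ gives $N_1\le CS$, and so $\|P_We\|^2\le CKS$. For $a\ge j+2$ we have $\tau_a=1$ and $x_a=e_a$. The terms of $\Phi(\alpha',x)$ that involve $\alpha'_a$ are therefore $\frac\nu2\|\alpha'_a-P_{\tilde Y}e_a/\nu\|^2$, up to a constant. Choose $\alpha'_{j+1}=\alpha_{j+1}$, and $\alpha'_a=P_{\tilde Y}e_a/\nu$ for $a\ge j+2$. Then $\|\alpha'\|\le 2A$, and \eqref{final} yields $\sum_{a\ge j+2}\|\alpha_a-\alpha'_a\|^2\le CS$. Thus $\sum_{a\ge j+2}\|\alpha_a\|^2\le CKS\le L^9$.
\end{proof}

\subsection{The lower bound}
The two lemmas combine to give the main result.
\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ such that, for all large $m$, the random subspace $V\subset\R^m$ of Section~\ref{sec:law} has the following properties.
\begin{enumerate}
\item[{\rm(a)}] With probability $1-o(1)$ there is $u^*\in\one+V$ with $u^*\ge0$ and $\|u^*\|_1\le m^{1-\delta}$.
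\item[{\rm(b)}] If a randomized method makes at most $m^\delta$ queries \eqref{query}, then with probability $1-o(1)$ its output $\hat y$ satisfies $\|\one+P_V\hat y\|_1\ge0.9\,m$.
\end{enumerate}
The term $o(1)$ does not depend on the method.
\end{theorem}
\begin{proof}
Take $\delta=\delta_0/2$. Part (a) is Proposition~\ref{prop:inst}(a). For (b) we condition on the seed, so that the method is deterministic. We may assume that it makes exactly $k$ queries, and that the last one is $(I,\hat y)$. The last answer then contains $P_V\hat y$.

Let $\Omega_s$ be the event $\cT\cap\{\|P_YX\|\le L^9\}$ at time $s$ and level $2s+1$. By \eqref{gram}, $\Omega_0=\cT$. Suppose that $\Omega_s$ holds for some $s<k$, and put $j=2s+1$. Except with probability $CL^{-3}$, Lemma~\ref{lem:step} gives
\[
 \|P_{Y'}[X_{j+2},\dots,X_L]\|\le L^{C_1}\le A .
\]
Except with probability $e^{-S}$, Lemma~\ref{lem:reset} at level $j+1$ and time $s+1$, together with \eqref{gram}, then gives
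\[
 \|P_{Y'}[X_{j+3},\dots,X_L]\|^2\le L^9+CL^{16}.
\]
Passing to level $j+2$ adds the vector $X_{j+2}-P_{Y'}X_{j+2}$ to $Y'$. Its norm is at least $\sqrt m/2$, and its inner product with each $X_a$, $j+3\le a\le L$, has modulus at most $L^7\sqrt m+A^2$. So the squared overlap increases by at most $CL^{15}$ and remains below $L^{18}$. That is, $\Omega_{s+1}$ holds. Summing over $s$, we obtain $\PP(\Omega_k)=1-o(1)$.

At time $k$ the level is $L-1$. The event $\mathcal A=\{\|\one+P_V\hat y\|_1<0.9\,m\}$ is $\cF$-measurable. By Corollary~\ref{cor:lr}(a) and Proposition~\ref{prop:inst}(b),
\[
 \PP(\mathcal A\cap\Omega_k)\le e^{CS+L^{18}}\,\QQ_{L-1}(\mathcal A)\le e^{CS+L^{18}-\sqrt m}=o(1).\qedhere
\]
\end{proof}

In \eqref{newton} the unknown is a vector of coordinates, and the right-hand side is arbitrary. This does not help the method.
\begin{corollary}\label{cor:E}
Let $E\in\R^{m\times n}$ be a uniformly random orthonormal basis of $V$. Suppose a randomized method may choose a symmetric positive definite $D$ and vectors $v\in\R^m$, $b\in\R^n$, and obtain $d$ and $Ed$, where
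\begin{equation}\label{normal}
 E\T DE\,d=E\T v+b .
\end{equation}
After at most $m^\delta/3$ such systems, its output $\hat x$ satisfies $\|\one+E\hat x\|_1\ge0.9\,m$ with probability $1-o(1)$.
\end{corollary}
\begin{proof}
We simulate \eqref{normal} by two queries, and draw $E$ as needed. Suppose $E$ has been drawn on a subspace $U\subset\R^n$. Given $V$ and the past, $E$ is a uniform isometry from $U^\perp$ onto $V\ominus EU$. A query $(I,g)$ with $g$ standard Gaussian supplies a uniform direction in $V\ominus EU$, which we use to define $Eb$; we enlarge $U$ accordingly. Since $E\T E=I$, the query $(D,v+Eb)$ returns $y=Ed$. The preimage of the part of $y$ orthogonal to $EU$ is a uniform vector of the same length in $U^\perp$. We draw it, which determines $d$, and enlarge $U$ again. One more query defines $E\hat x$, and Theorem~\ref{thm:main} applies.
\end{proof}
\begin{remark}
The choice $D=I$ in \eqref{normal} gives products with $E$ and $E\T$. For linear $f$ and $0<G<I$, eliminating $\mu$ turns \eqref{newton} into \eqref{normal} with $D=cG^{-1}(I-G)$, $v=cG^{-1}r_2$ and $b=r_1$.
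\end{remark}

\subsection{Examples}\label{sec:ex}
We apply the theorem to inequality constraints, to the $\ell^1$ norm, and to a strongly convex problem. All statements hold with probability $1-o(1)$.

\begin{example}
With $E$ as in Corollary~\ref{cor:E}, consider the linear program
\[
 \min_{x\in\R^n}\ (\one,\one+Ex)\quad\text{subject to}\quad Ex\ge-\one .
\]
\end{example}
The primal slack $u=\one+Ex$ ranges over the nonnegative vectors in $\one+V$, and the dual variable over those in $\one+V^\perp$. The pair $(\one,\one)$ lies exactly on the central path and has duality gap $m$. The optimal value is at most $m^{1-\delta}$. After $m^\delta/3$ systems, a feasible output has value at least $0.9\,m$. The duality gap is therefore still larger than $0.8\,m$. This holds for every barrier, neighborhood, step size rule and corrector, and for weights obtained by random sketching, as long as $E$ is accessed through \eqref{normal}. The program is well conditioned in the sense that $E$ has orthonormal columns and all slacks of the given primal-dual pair equal one.

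\begin{example}
With the same $E$, consider the $\ell^1$ regression problem
\[
 \min_{x\in\R^n}\ \|\one+Ex\|_1 .
\]
\end{example}
After $m^\delta/3$ weighted least squares problems, no randomized method has improved on $x=0$ by more than ten percent. Its value exceeds the optimum by a factor of at least $0.9\,m^\delta$. Hence the power of $m$ in the bound of \cite{CMMP} cannot be replaced by a subpolynomial factor.

\begin{example}
Let $\rho=m^{-2}$ and $M=\rho P_V+\rho^{-1}P_{V^\perp}$, and consider
\[
 \min_{u\in\R^m}\ f(u)=(\one,u)+\tfrac12\big(u-\one,M(u-\one)\big)\quad\text{subject to}\quad u\ge0 .
\]
\end{example}
Here $E=I$, the Hessian has condition number $m^4$, and the proximity operator is piecewise linear. So the local superlinear convergence theorem of \cite{JT} applies. Let $G$ be any symmetric matrix with $0\le G\le I$; this includes active set steps, and products with $M$ when $G=0$. Write $d=y+\rho\lambda$ with $y\in V$ and $\lambda\in V^\perp$, so that $Md=\rho y+\lambda$. Then \eqref{newton} becomes
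\[
 \big(I-G+\rho c^{-1}G\big)y+\big(\rho(I-G)+c^{-1}G\big)\lambda=r_2+c^{-1}Gr_1,\qquad\mu=r_1-Md .
\]
The two matrices are positive definite and commute, so this is a single query \eqref{query}.

We have $f(\one)=m$ and $\min f\le f(u^*)\le m^{1-\delta}+2$. If $u\ge0$ and $f(u)\le0.8\,m$, then $\|P_{V^\perp}(u-\one)\|^2\le2/m$, and hence
\[
 \|\one+P_V(u-\one)\|_1\le0.8\,m+\sqrt2<0.9\,m .
\]
By Theorem~\ref{thm:main}, no such $u$ is found with $m^\delta$ Newton systems and gradient evaluations. This holds for every merit function built from these data, every update of $c$, and every deterministic or random choice of $G$.

\section{Conclusion}
We have shown that linear programming, $\ell^1$ regression and quadratic programming with bound constraints require polynomially many Newton systems at fixed accuracy, even for randomized methods with exact solves and arbitrary weights. The fast local convergence of the Newton method for the Lagrange optimality system therefore has no polylogarithmic global counterpart. A method that avoids the bound must read the data in some other way, or use additional structure.

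Two questions remain open: to determine the best exponent $\delta$, which is at most $1/2$, and to decide whether a polynomial bound persists when many systems may be solved in parallel in each round.

\end{document}
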